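# Subsequential limit laws of identically distributed martingale differences sequences and random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the laws that can be limits of $S_n/\sqrt n$ along a subsequence, where $S_n$ is a martingale in a separable $2$-smooth Banach space whose increments have identically distributed, square integrable norms. If the space is isomorphic to a Hilbert space, a non-degenerate centered law with a finite second moment occurs if and only if it satisfies a metric condition at all small scales. On the real line, the centered Cantor law occurs and the centered Poisson law does not. In the other $2$-smooth spaces, every centered law with a finite second moment occurs. Stochastically dominated orthomartingale differences also reach all such laws. For identically distributed, square integrable real fields with at least two indices, the metric condition is necessary but not sufficient.

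## 1. Introduction and main results

Partial sums $S_n$ of real, square integrable martingale differences with a common distribution are of order $\sqrt n$. Under strict stationarity, $S_n/\sqrt n$ converges in distribution. The limit is normal in the ergodic case [Bil61, Ibr63] and a mixture of normal laws in general [Eag75]. Stationary orthomartingale differences also lead to mixtures of normal laws [Vol19], which are studied further in [GLV24].

Deviation inequalities need much less than stationarity. Giraudo [Gir19, Theorem 1.7] considered martingale differences $X_i$ in a separable $2$-smooth Banach space whose norms are identically distributed. He showed that for $q>2$,
$$
\mathbb P\Big\{\max_{i\le n}\|S_i\|>x\sqrt n\Big\}\le C\int_0^\infty\mathbb P\{\|X_1\|>xu\}\min\{u^{q-1},u\}\,du. \tag{1.1}
$$
He also treated stochastically dominated sequences and orthomartingales (see also [Gir23]). We ask what the limit points of the laws of $S_n/\sqrt n$ can be in these classes. The question has three parts.

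- Does equality of the marginal laws restrict the limit beyond its mean and its tails?
- Does the answer depend on the Banach space?
- Is the answer the same for sequences and for random fields?

For i.i.d. summands with arbitrary centering and norming, Khintchine [Khi37] showed that the subsequential limits are the infinitely divisible laws. We know of no counterpart for martingales. The closest results impose pathwise constraints instead of marginal ones. For bounded increments with non-degenerate conditional laws, the probability of ending near a given point is studied in [GPZ14, AZ16]. Necessary conditions and sufficient conditions for embedding a law in a diffusion in bounded time are given in [AHS15].

Here is the mechanism behind our answer on the real line. Resampling the last $hn$ increments preserves the law of $S_n/\sqrt n$. It also moves its value by about $\sqrt h$, with probability bounded below. Hence a limit law $\nu$ admits measure preserving moves of every small size.

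Conversely, composing such moves represents $\nu$ as the law of $f(U_0,U_1,\dots)$, where the $U_k$ are independent and the influence of $U_k$ has exact order $\lambda^k$. We reveal each $U_k$ gradually with a Wright–Fisher diffusion. The resulting martingale has a speed which, divided by its mean, is dominated in convex order by a fixed random variable. This lets us discretize it with identically distributed increments. Embedding a law through a measure-valued martingale is an idea found in [Eld16], and convex ordering is used, in the opposite direction, in the proof of (1.1).

Subsections 1.1 and 1.2 contain the results for sequences and for fields. Section 2 gives examples, a sharp bound on the atoms of a limit, and a reformulation in terms of estimation in Gaussian noise. The proofs are in Section 3.

### 1.1. Martingale differences sequences

Throughout, $(B,\|\cdot\|)$ is a separable Banach space which is $2$-smooth, that is, some equivalent norm has modulus of smoothness $O(t^2)$. By [Pis75, Ass75], for each $p\in[2,\infty)$ there is a constant $D_p$ such that every $B$-valued martingale differences sequence satisfies
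$$
\Big\|\sum_{i=1}^nX_i\Big\|_p^2\le D_p\sum_{i=1}^n\|X_i\|_p^2. \tag{1.2}
$$
We denote by $\mathcal M_p(B)$ the set of centered laws on $B$ with a finite moment of order $p$.

**Definition 1.1.** A law $\nu$ is a *partial limit* of $(X_i)_{i\ge1}$ if $n^{-1/2}\sum_{i=1}^nX_i$ converges in distribution to $\nu$ along a subsequence.

**Definition 1.2.** A law $\nu$ on $B$ is *uniformly perfect in probability* if there is $c\in(0,1)$ with the following property. For each $r\in(0,c]$, there are random variables $Z$ and $Z'$, both of law $\nu$, such that
$$
\mathbb P\{cr\le\|Z-Z'\|\le r\}\ge c. \tag{1.3}
$$

The name refers to uniformly perfect sets, which go back to [BP78]. The property is unchanged when the norm is replaced by an equivalent one.

**Theorem 1.3.** *Let $B$ be a separable $2$-smooth Banach space and $2\le p<\infty$. Let $\mathcal P_p(B)$ be the set of all partial limits of $B$-valued martingale differences sequences such that $(\|X_i\|)_{i\ge1}$ is identically distributed and $\|X_1\|\in\mathbb L^p$.*

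1. *If $B$ is isomorphic to a Hilbert space, then $\mathcal P_p(B)$ consists of $\delta_0$ and the laws in $\mathcal M_p(B)$ that are uniformly perfect in probability.*
2. *Otherwise, $\mathcal P_p(B)=\mathcal M_p(B)$.*

*In both cases, every law in $\mathcal P_p(B)$ can be obtained with symmetric $X_i$.*

A symmetric law on $\mathbb R$ is determined by the law of the absolute value. This gives the following.

**Corollary 1.4.** *A law $\nu\ne\delta_0$ on $\mathbb R$ is a partial limit of an identically distributed, square integrable martingale differences sequence if and only if it is centered, has finite variance and is uniformly perfect in probability.*

**Remark 1.5.** The necessity of (1.3) in case 1 uses only that $(\|X_i\|^2)_{i\geq1}$ is uniformly integrable and $\inf_i\mathbb E\|X_i\|^2>0$. Beyond the real line, Theorem 1.3 concerns identically distributed norms, as (1.1) does. We do not describe the limits obtained when the vectors themselves are identically distributed.

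### 1.2. Orthomartingale differences random fields

Let $\preccurlyeq$ and $\min$ denote the coordinatewise order and minimum on $\mathbb N^d$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis, $\mathbf 1=(1,\dots,1)$ and $|\mathbf n|=n_1\cdots n_d$.

**Definition 1.6.** A filtration $(\mathcal F_{\mathbf i})_{\mathbf i\in\mathbb N^d}$ is *commuting* if the operators $\mathbb E_{\mathbf i}=\mathbb E[\,\cdot\mid\mathcal F_{\mathbf i}]$ satisfy $\mathbb E_{\mathbf i}\mathbb E_{\mathbf j}=\mathbb E_{\min\{\mathbf i,\mathbf j\}}$. An integrable field $(X_{\mathbf i})_{\mathbf i\succcurlyeq\mathbf 1}$ adapted to such a filtration is an *orthomartingale differences random field* if $\mathbb E_{\mathbf i-\mathbf e_j}X_{\mathbf i}=0$ for all $\mathbf i$ and $j$.

Put $S_{\mathbf n}=\sum_{\mathbf 1\preccurlyeq\mathbf i\preccurlyeq\mathbf n}X_{\mathbf i}$. A *partial limit* of the field is a limit in distribution of $S_{\mathbf n}/\sqrt{|\mathbf n|}$ along a sequence for which $\min_jn_j\to\infty$. The field is *stochastically dominated* by $X$ if $\mathbb P\{\|X_{\mathbf i}\|>x\}\le\mathbb P\{X>x\}$ for all $\mathbf i$ and $x\geq0$.

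Domination puts no restriction on the small scales of the limit, even for $d=1$.

**Theorem 1.7.** *Let $B$ be a separable $2$-smooth Banach space, $d\ge1$ and $2\le p<\infty$. Consider the $B$-valued orthomartingale differences random fields on $\mathbb N^d$ that are stochastically dominated by a variable in $\mathbb L^p$. Their partial limits are exactly the elements of $\mathcal M_p(B)$.*

For identically distributed fields, a second index creates a new obstruction. From now on, $(\varepsilon_j)_{j\ge1}$ are independent uniform signs.

**Theorem 1.8.** *Let $d\ge2$, and let $(X_{\mathbf i})$ be a real, square integrable orthomartingale differences random field such that $(|X_{\mathbf i}|)$ is identically distributed.*

1. *Every partial limit other than $\delta_0$ is uniformly perfect in probability.*
2. *The law of $\sum_{j\ge1}4^{-j}\varepsilon_j$ is not a partial limit, although it is uniformly perfect in probability.*

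**Remark 1.9.** Singular limits exist for every $d$. Fix $0<\lambda<2^{-d}$, and take independent copies $\xi^1,\dots,\xi^d$ of a sequence given by Corollary 1.4 for the law of $\sum_j\lambda^j\varepsilon_j$. The field $\xi^1_{i_1}\cdots\xi^d_{i_d}$ has a non-degenerate partial limit whose support is covered, for each $k$, by $2^{kd}$ intervals of length $O(\lambda^k)$. We do not have a complete description of the partial limits of identically distributed fields when $d\ge2$.

## 2. Applications

### 2.1. Limit laws on the real line

For an infinite set $I$ of positive integers, let $\nu_I$ be the law of $\sum_{j\in I}2^{-j}\varepsilon_j$.

**Proposition 2.1.** *Let $\nu\in\mathcal M_2(\mathbb R)$, $\nu\neq\delta_0$.*

1. *If $\nu$ has a non-zero absolutely continuous part, then $\nu\in\mathcal P_2(\mathbb R)$.*
2. *If $\nu$ is purely atomic, then $\nu\notin\mathcal P_2(\mathbb R)$.*
3. *The law $\nu_I$ belongs to $\mathcal P_2(\mathbb R)$ if and only if $I$ has bounded gaps. If $I$ and its complement $I^c$ are infinite, then $(\nu_I+\nu_{I^c})/2\in\mathcal P_2(\mathbb R)$.*

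The Hausdorff dimension of $\nu_I$, and of its support, is the lower density of $I$ [BP17, Chapter 1]. Thus some laws of dimension one are not partial limits, while some non-degenerate laws of dimension zero are.

### 2.2. Atoms

Item 2 of Proposition 2.1 has a quantitative form.

**Theorem 2.2.** *Let $(X_i)$ be a square integrable martingale differences sequence in a separable Hilbert space, with identically distributed norms. The atoms of any partial limit have total mass at most $\mathbb P\{X_1=0\}$.*

Equality holds for $X_i=\xi\varepsilon_i$, where $\xi$ is a Bernoulli variable independent of the signs. No lower bound on the conditional variances is assumed.

### 2.3. Estimation in Gaussian noise

Let $Z$ have law $\nu$ and let $N$ be an independent standard normal variable. Wu and Verdú [WV11] define the *lower MMSE dimension* of $\nu$ as
$$
\underline{\mathscr D}(\nu)=\liminf_{r\to0}r^{-2}\,\mathbb E\big[\operatorname{Var}(Z\mid Z+rN)\big].
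$$

**Theorem 2.3.** *A law $\nu\in\mathcal M_2(\mathbb R)$ other than $\delta_0$ belongs to $\mathcal P_2(\mathbb R)$ if and only if $\underline{\mathscr D}(\nu)>0$.*

## 3. Proofs

### 3.1. The necessary conditions in Theorems 1.3, 1.7 and 1.8

For a rectangle $R$ of indices, write $S_R=\sum_{\mathbf i\in R}X_{\mathbf i}$, and let $|R|$ be its cardinality. By commutation, the sums over successive slices of $R$ in any direction are martingale differences. Applying (1.2) in each direction gives
$$
\|S_R\|_p^2\le D_p^d\sum_{\mathbf i\in R}\|X_{\mathbf i}\|_p^2. \tag{3.1}
$$
Hence the normalized sums in Theorems 1.3 and 1.7 are bounded in $\mathbb L^p$, and their limits belong to $\mathcal M_p(B)$.

**Lemma 3.1.** *Let $(X_{\mathbf i})$ be an orthomartingale differences random field in a Hilbert space, with $d\ge1$. If the variables $\|X_{\mathbf i}\|^2$ are uniformly integrable, then so are the variables $\|S_R\|^2/|R|$.*

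*Proof.* The operator $\Pi_{\mathbf i}=\prod_j(I-\mathbb E_{\mathbf i-\mathbf e_j})$ is an orthogonal projection which fixes $X_{\mathbf i}$. For $t>0$, write
$$
X_{\mathbf i}=\Pi_{\mathbf i}\big(X_{\mathbf i}\mathbf 1_{\|X_{\mathbf i}\|\le t}\big)+\Pi_{\mathbf i}\big(X_{\mathbf i}\mathbf 1_{\|X_{\mathbf i}\|>t}\big).
$$
Both terms are orthomartingale differences. The first is bounded by $2^dt$, so its normalized sums are bounded in $\mathbb L^4$ by (3.1). By orthogonality, the normalized sums of the second have second moment at most $\sup_{\mathbf i}\mathbb E[\|X_{\mathbf i}\|^2\mathbf 1_{\|X_{\mathbf i}\|>t}]$. This tends to zero as $t\to\infty$. ∎

We shall use the following fact several times. If a family of variables $\xi\ge0$ has uniformly integrable squares and $\inf\mathbb E\xi^2>0$, then there is $a\in(0,1)$ such that every member satisfies
$$
\mathbb P\{a\le\xi\le1/a\}\ge a. \tag{3.2}
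$$
Indeed, suppose $\mathbb E\xi^2\ge3s$, and choose $b\in(0,1)$ with $b^2\le s$ and $\mathbb E[\xi^2\mathbf 1_{\xi>1/b}]\le s$ for the whole family. Then $\mathbb P\{b\le\xi\le1/b\}\ge sb^2$.

Now take a field as in Lemma 3.1 with $\inf_{\mathbf i}\mathbb E\|X_{\mathbf i}\|^2>0$, and let $\nu$ be a partial limit. Fix $h\in(0,1)$ and put $m=n_1-\lceil hn_1\rceil$. Let $R$ be the set of $\mathbf 1\preccurlyeq\mathbf i\preccurlyeq\mathbf n$ with $i_1>m$.

Let $S_R'$ be a conditionally independent copy of $S_R$ given $\mathcal F_{(m,n_2,\dots,n_d)}$. Then $S'_{\mathbf n}=S_{\mathbf n}-S_R+S'_R$ has the law of $S_{\mathbf n}$, and
$$
\mathbb E\|S_R-S'_R\|^2=2\sum_{\mathbf i\in R}\mathbb E\|X_{\mathbf i}\|^2.
$$
By Lemma 3.1, (3.2) applies to $\|S_R-S_R'\|/\sqrt{|R|}$, with $a$ independent of $h$ and $\mathbf n$.

Along the sequence defining $\nu$, the pairs $(S_{\mathbf n},S'_{\mathbf n})/\sqrt{|\mathbf n|}$ are tight, and eventually $h\le|R|/|\mathbf n|\le4h$. A limit point $(Z,Z')$ has both marginals equal to $\nu$. The portmanteau theorem gives
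$$
\mathbb P\{a\sqrt h\le\|Z-Z'\|\le2\sqrt h/a\}\ge a.
$$
So (1.3) holds with $c=a^2/2$.

A partial limit other than $\delta_0$ forces the common law of the norms to differ from $\delta_0$. We have therefore proved item 1 of Theorem 1.8. After passing to an equivalent Hilbert norm, we also get the necessity in case 1 of Theorem 1.3.

### 3.2. Proof of Theorem 1.3: construction of the martingales

Let $v,T\ge0$ be integrable. We write $v\le_{\rm icx}T$ if $\mathbb E\psi(v)\le\mathbb E\psi(T)$ for all non-decreasing convex $\psi$ on $[0,\infty)$ with $\psi(0)=0$. We write $v\le_{\rm cx}T$ if in addition $\mathbb Ev=\mathbb ET$. We use two classical facts.

- If $Q_T$ is the non-increasing quantile function of $T$, then $v\le_{\rm icx}T$ if and only if $\int_0^uQ_v\le\int_0^uQ_T$ for all $u\in[0,1]$ (see [SS07]).
- If $v\le_{\rm cx}T$, some Markov kernel $\kappa$ maps the law of $v$ to that of $T$, and $\kappa(x,\cdot)$ has mean $x$ (Strassen [Str65]).

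The first lemma turns a stochastic integral into martingale differences whose norms have prescribed laws.

**Lemma 3.2.** *Let $(W^l)_l$ be a finite-dimensional Brownian motion for a filtration $(\mathcal G_t)$. Let $H^l$ be bounded adapted processes with values in a finite-dimensional normed space, continuous outside a finite set of times. Define the speed by $v_t=\sum_l\|H^l_t\|^2$, and assume that $v_t\le_{\rm cx}V_t$ for $0\le t<1$.*

*Then there are martingale differences sequences $(X_{n,i})_{i\le n}$ such that*
$$
\frac1{\sqrt n}\sum_{i=1}^nX_{n,i}\longrightarrow\sum_l\int_0^1H^l_t\,dW^l_t\quad\text{in distribution}.
$$
*Each $X_{n,i}$ is symmetric and is a scalar multiple of one of the vectors $H^l_t$. Moreover, $\|X_{n,i}\|^2$ has the law of one of the $V_t$.*

*Proof.* Replacing $H_t$ by $H_{\lfloor Jt\rfloor/J}$ changes the integral by a term which tends to zero in $\mathbb L^2$ as $J\to\infty$. By a diagonal argument, we may assume that $H$ is constant on each $[j/J,(j+1)/J)$. Split $\{1,\dots,n\}$ into $J$ consecutive blocks of sizes $n_j\sim n/J$.

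Fix $t=j/J$, and let $\kappa$ be Strassen's kernel from $v_t$ to $V_t$. Given $H_t$ with $v_t>0$, let $\mu(H_t)$ be the law of
$$
\varepsilon\sqrt Y\,H_t^\ell/\|H_t^\ell\|.
$$
Here $\varepsilon$ is a uniform sign, $Y$ has law $\kappa(v_t,\cdot)$, $\mathbb P\{\ell=l\}=\|H^l_t\|^2/v_t$, and the three are independent. If $v_t=0$, put $\mu(H_t)=\delta_0$.

The covariance of $\mu(H_t)$ is $\sum_lH^l_t\otimes H^l_t$. This is also the covariance, given $\mathcal G_t$, of the conditionally Gaussian vector
$$
G_j=\sqrt J\sum_lH^l_t\big(W^l_{t+1/J}-W^l_t\big).
$$
For each value of $H_t$, couple this Gaussian law with the normalized sum of an i.i.d. sample of size $n_j$ from $\mu(H_t)$. Choose the coupling optimal for the cost $\min\{1,\|x-y\|\}$ and measurable in $H_t$ [Vil09, Corollary 5.22]. By the central limit theorem, the cost tends to zero.

Using independent randomization, draw block $j$ from the conditional law of the sample given that the Gaussian vector equals $G_j$. The earlier blocks depend only on $\mathcal G_t$ and on their own randomization. Hence, given $\mathcal G_t$ and the earlier blocks, block $j$ is an i.i.d. sample from $\mu(H_t)$. This gives the martingale property and the stated marginals. Finally, $n^{-1/2}\sum_iX_{n,i}-J^{-1/2}\sum_jG_j\to0$ in probability. ∎

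The second lemma joins finite arrays into a single sequence or field.

**Lemma 3.3.** *Let $d\ge1$. For all $k,n\ge1$, let $(X^k_{n,\mathbf i})_{\mathbf i\in[1,n]^d}$ be orthomartingale differences, with $\sup_{k,n,\mathbf i}\mathbb E\|X^k_{n,\mathbf i}\|<\infty$. Suppose that $n^{-d/2}\sum_{\mathbf i}X^k_{n,\mathbf i}$ converges in distribution to $\nu_k$ as $n\to\infty$, and that $\nu_k\to\nu$. Then $\nu$ is a partial limit of an orthomartingale differences random field each term of which has the law of some $X^k_{n,\mathbf i}$.*

*Proof.* Put $n_0=0$. Choose $n_k>n_{k-1}$ so that $n_{k-1}^d/n_k^{d/2}\le1/k$ and the law of the normalized sum of $X^k_{n_k,\cdot}$ is within $1/k$ of $\nu_k$ in the Prokhorov metric. Take these arrays independent, and set
$$
X_{\mathbf i}=X^k_{n_k,\mathbf i}\quad\text{for }\mathbf i\in[1,n_k]^d\setminus[1,n_{k-1}]^d.
$$
Extend the $k$-th filtration to $\mathbb N^d$ through $\mathbf i\mapsto\min\{\mathbf i,n_k\mathbf 1\}$, and take the join over $k$. A join of independent commuting filtrations is commuting, as one checks on products of bounded variables. The normalized sum of $(X_{\mathbf i})$ over $[1,n_k]^d$ differs from that of the $k$-th array by $O(1/k)$ in $\mathbb L^1$. ∎

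The third lemma is the only part of the construction that uses (1.3).

**Lemma 3.4.** *Let $\nu\in\mathcal M_2(B)$ be uniformly perfect in probability, and let $(U_k)_{k\ge0}$ be independent and uniform on $[0,1]$. There are $\lambda\in(0,1/2]$, $\gamma>0$ and a measurable $f$ such that $Z=f(U_0,U_1,\dots)$ has law $\nu$ and the following hold.*

(a) *For $k\ge1$, changing the coordinate of index $k$ changes $f$ by at most $4\lambda^k$.*

(b) *With $Z_k=\mathbb E[Z\mid U_0,\dots,U_k]$ and $Z_{-1}=0$, we have $\mathbb E\|Z_k-Z_{k-1}\|^2\ge\gamma\lambda^{2k}$ for all $k\ge0$.*

*Proof.* Let $Y_0=g_0(U_0)$ have law $\nu$. Choose $0<\lambda\le c/8$ with $2\lambda<\|Y_0\|_2$.

For $k\ge1$, take a pair as in (1.3) with $r=\lambda^k$, and make it exchangeable by a random swap. Outside the event in (1.3), replace the second variable by the first. This event is symmetric, so both marginals remain $\nu$. Average the corresponding transition kernel with the identity.

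The resulting kernel preserves $\nu$. From each point it stays put with probability at least $1/2$, and otherwise it moves by a distance in $[c\lambda^k,\lambda^k]$. Started from $\nu$, it moves with probability at least $c/2$. Realize it as $Y_k=g_k(Y_{k-1},U_k)$, with $\|g_k(y,u)-y\|\le\lambda^k$ for all $y$ and $u$.

Each $Y_k$ has law $\nu$, hence so has $Z=\lim Y_k$. Moreover $\|Z-Y_{k-1}\|\le2\lambda^k$ everywhere. This gives (a), and also $\|Z_k-Y_k\|\le2\lambda^{k+1}$.

For $k\ge1$, resample $U_k$ to obtain $Y'_k$ and $Z'_k$. With probability at least $c/4$ we have $Y_k\ne Y_{k-1}=Y_k'$. On this event,
$$
\|Z_k-Z'_k\|\ge c\lambda^k-4\lambda^{k+1}\ge c\lambda^k/2.
$$
Since $\mathbb E\|Z_k-Z_k'\|^2\le4\mathbb E\|Z_k-Z_{k-1}\|^2$, (b) holds for $k\geq1$ with $\gamma=c^3/64$. Finally $\|Z_0\|_2\ge\|Y_0\|_2-2\lambda>0$, so decreasing $\gamma$ covers $k=0$. ∎

We recall the neutral Wright–Fisher diffusion with $m$ types [EK86, Chapters 8 and 10]. It is a continuous process $\pi(t)$ in the set of probability vectors of $\mathbb R^m$, started from the uniform vector $\bar e$. It is a weak solution of
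$$
d\pi=\sum_{a<b}\sqrt{\pi_a\pi_b}\,(e_a-e_b)\,dW^{ab}.
$$
For $a\ne b$ we have $d\langle\pi_a,\pi_b\rangle=-\pi_a\pi_b\,dt$. Together with $\mathbb E\pi_a(t)=1/m$, this gives
$$
\mathbb E[\pi_a(t)\pi_b(t)]=\frac{e^{-t}}{m^2}+\frac{1-e^{-t}}m\,\mathbf 1_{a=b}. \tag{3.3}
$$
Thus two conditionally independent draws from $\pi(t)$ have a simple joint law. With probability $e^{-t}$ they are independent and uniform, and otherwise they are equal and uniform.

*End of the proof of Theorem 1.3.* The law $\delta_0$ is obtained with $X_i=0$. Let $\nu\in\mathcal M_p(B)$. In case 1, assume that $\nu$ is uniformly perfect in probability, and take $f$ and $\lambda$ from Lemma 3.4. In case 2, take $Z=f(U_0)$ of law $\nu$ and $\lambda=1/2$, so that (a) holds trivially. Define $\theta$ by
$$
e^\theta=(2/\lambda^2)^{p/2}.
$$

*Step 1: a continuous martingale.* Fix $K\ge1$. Let $m$ be a power of two, let $A_k=\lceil mU_k\rceil$, and put $A=(A_0,\dots,A_K)$. Define $\phi$ by $\phi(A)=\mathbb E[Z\mid A]$. It inherits (a) from $f$.

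By martingale convergence, we can choose $m$ so that $\|\phi(A)-Z_K\|_2\le1/K$. In case 1, we also require
$$
\mathbb E\big\|\mathbb E[Z\mid A_0,\dots,A_j]-\mathbb E[Z\mid A_0,\dots,A_{j-1}]\big\|^2\ge\gamma\lambda^{2j}/2,\qquad0\le j\le K. \tag{3.4}
$$

Let $\pi^0,\dots,\pi^K$ be independent Wright–Fisher diffusions, where $\pi^k$ stays at $\bar e$ until time $k\theta$ and starts then. Let $\Phi$ be the multilinear map with $\Phi(e_{a_0},\dots,e_{a_K})=\phi(a_0,\dots,a_K)$. Set
$$
M_t=\Phi\big(\pi^0(t),\dots,\pi^K(t)\big),\qquad0\le t\le\tau:=(K+1)\theta.
$$
We have $M_0=\mathbb EZ=0$. By multilinearity and independence, Itô's formula has no second order term. So $M$ is a stochastic integral with integrands
$$
H_t^{k,a,b}=\mathbf 1_{t\ge k\theta}\sqrt{\pi^k_a\pi^k_b}\;\Phi(\pi^0,\dots,\pi^{k-1},e_a-e_b,\pi^{k+1},\dots,\pi^K),\qquad a<b.
$$
Let $v_t$ be its speed.

At a given time $t$, let $A^*$ and $A^{**}$ be conditionally independent draws from $\boldsymbol\pi=\bigotimes_k\pi^k(t)$. Each has the law of $A$, and $M_t=\mathbb E[\phi(A^*)\mid\boldsymbol\pi]$.

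Let $\Delta_k$ be the norm of the change in $\phi(A^*)$ when $A^*_k$ is replaced by $A^{**}_k$. Let $\delta_k$ be the norm of the change in $\phi(A)$ when $A_k$ is resampled independently. By (3.3), for $t\ge k\theta$,
$$
\Delta_k\ \text{has the law of}\ \beta_k\delta_k, \tag{3.5}
$$
where $\beta_k$ is an independent Bernoulli variable of mean $e^{-(t-k\theta)}$.

*Step 2: the terminal value.* Take $t=\tau$, and pass from $A^*$ to $A^{**}$ one coordinate at a time. Jensen's inequality, (3.5) and (a) give
$$
\mathbb E\|M_\tau-\phi(A^*)\|\le\sum_{k=0}^K\mathbb E\Delta_k\le2e^{-\tau}\mathbb E\|Z\|+4\sum_{k=1}^K\lambda^ke^{-(K+1-k)\theta}.
$$
The right-hand side tends to zero as $K\to\infty$, and $\phi(A)\to Z$ in $\mathbb L^2$. Hence $M_\tau$ converges in distribution to $\nu$.

*Step 3: an upper bound for the speed.* Let $j\theta\le t<(j+1)\theta$. Jensen's inequality gives
$$
\lambda^{-2j}v_t\le\frac{\lambda^{-2j}}2\sum_{k=0}^j\mathbb E[\Delta_k^2\mid\boldsymbol\pi]=\sum_{k=0}^j2^{-(j-k+1)}\,\mathbb E\big[(2/\lambda^2)^{j-k}(\Delta_k/\lambda^k)^2\mid\boldsymbol\pi\big].
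$$
Put $\Lambda=4+2\|Z\|$, and let $\psi$ be non-decreasing and convex with $\psi(0)=0$. For every $s>0$ and every $k$,
$$
\mathbb E\psi\big(s(\delta_k/\lambda^k)^2\big)\le\mathbb E\psi(s\Lambda^2).
$$
For $k\ge1$ this follows from (a). For $k=0$ it follows from convexity, since $\delta_k$ is then at most the sum of two variables distributed as $\|\mathbb E[Z\mid A]\|$.

The weights $2^{-(j-k+1)}$ have sum at most one. Convexity and (3.5) therefore yield
$$
\mathbb E\psi(\lambda^{-2j}v_t)\le\sum_{i\ge0}2^{-i-1}e^{-i\theta}\,\mathbb E\psi\big((2/\lambda^2)^i\Lambda^2\big).
$$
Let $\Xi$ be independent of $\Lambda$, equal to $(2/\lambda^2)^i$ with probability $2^{-i-1}e^{-i\theta}$ for $i\geq0$, and zero otherwise. Our choice of $\theta$ gives $\mathbb E\Xi^{p/2}=1$. Thus $T=\Xi\Lambda^2$ belongs to $\mathbb L^{p/2}$, its law does not depend on $K$ or $t$, and
$$
\lambda^{-2j}v_t\le_{\rm icx}T. \tag{3.6}
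$$

*Step 4: a lower bound for the mean speed.* We need a constant $\gamma'>0$, independent of $K$, such that
$$
\mathbb Ev_t\ge\gamma'\lambda^{2j}\qquad\text{for }j\theta\le t<(j+1)\theta,\quad 0\le j\le K. \tag{3.7}
$$

In case 1, let $|\cdot|$ be an equivalent Hilbert norm. Let $\phi=\sum_{I\subset\{0,\dots,K\}}\phi_I$ be the Hoeffding decomposition: $\phi_I$ depends only on the coordinates in $I$ and is centered in each of them. By (3.3),
$$
\mathbb E|M_t|^2=\mathbb E\langle\phi(A^*),\phi(A^{**})\rangle=\sum_I\mathbb E|\phi_I(A)|^2\prod_{k\in I}\big(1-e^{-(t-k\theta)_+}\big).
$$
Take the right derivative in $t$. All contributions are non-negative. Keep only the sets with $\max I=j$, and for these only the derivative of the factor $k=j$. This gives
$$
\sum_k\sum_{a<b}\mathbb E|H_t^{k,a,b}|^2\ge e^{-\theta}\prod_{i\ge1}(1-e^{-i\theta})\sum_{\max I=j}\mathbb E|\phi_I(A)|^2.
$$
The infinite product is positive. The last sum is the left-hand side of (3.4), computed with $|\cdot|$. Equivalence of the norms gives (3.7).

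In case 2, we modify $M$. Let $(N_l)$ be independent standard normal variables. Kwapień's theorem [Kwa72] states that a Banach space is isomorphic to a Hilbert space if $\mathbb E\|\sum N_lx_l\|^2$ is bounded above and below by fixed positive multiples of $\sum\|x_l\|^2$ for all finite families $(x_l)$. The upper bound holds by (1.2), so the lower bound fails. We can thus find a finite family with
$$
\sum_l\|x_l\|^2=1,\qquad\mathbb E\Big\|\sum_lN_lx_l\Big\|^2\le1/K.
$$
Add to $M_t$ the term $\sum_l\int_0^t\lambda^{\lfloor u/\theta\rfloor}x_l\,d\widetilde W^l_u$, with new independent Brownian motions. Its second moment is at most $2\theta/K$, so the conclusion of Step 2 is unchanged. The speed increases by $\lambda^{2j}$. Hence (3.7) holds with $\gamma'=1$, and (3.6) holds after replacing $T$ by $T+1$.

*Step 5: conclusion.* By (3.6) and (3.7), $v_t/\mathbb Ev_t\le_{\rm icx}T/\gamma'$. Choose $u_0$ with $\int_0^{u_0}Q_{T/\gamma'}=1$, and let $V$ have quantile function $Q_{T/\gamma'}\mathbf 1_{(0,u_0)}$. Then
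$$
\int_0^uQ_V=\min\Big\{1,\int_0^uQ_{T/\gamma'}\Big\}.
$$
So $v_t/\mathbb Ev_t\le_{\rm cx}V$ for all $t$ and $K$, and $V\in\mathbb L^{p/2}$.

Let $\sigma_K^2=\int_0^\tau\mathbb Ev_t\,dt$, which lies in $[\theta\gamma',2\theta\,\mathbb ET]$. Make the deterministic time change $s=\sigma_K^{-2}\int_0^t\mathbb Ev_u\,du$. It expresses $M_\tau/\sigma_K$ as a stochastic integral over $[0,1]$ with integrands $H_t/\sqrt{\mathbb Ev_t}$, hence with speed $v_t/\mathbb Ev_t$. Lemma 3.2 applies with $V_s=V$ for every $s$.

Along a subsequence, $\sigma_K\to\sigma>0$, and then $M_\tau/\sigma_K\to Z/\sigma$ in distribution. By Lemma 3.3, the law of $Z/\sigma$ is a partial limit of symmetric martingale differences whose squared norms all have the law of $V$. Multiplying them by $\sigma$ completes the proof. ∎

### 3.3. Proof of Theorem 1.7

It remains to reach a given $\nu\in\mathcal M_p(B)$. Let $U$ be uniform on $\mathbb R/\mathbb Z$, and let $Z=f(U)$ have law $\nu$.

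Fix $m\ge2$ and equip $\mathbb R^m$ with the supremum norm. Accelerate a Wright–Fisher diffusion by setting $\tilde\pi(s)=\pi(-p\log(1-s))$ for $s\le1-1/m$, and keep it constant afterwards. Then $\tilde\pi(1)-\bar e$ is a stochastic integral whose integrands are multiples of the vectors $e_a-e_b$. Its speed is
$$
v_s=\frac p{1-s}\,\mathbf 1_{s<1-1/m}\sum_{a<b}\tilde\pi_a(s)\tilde\pi_b(s).
$$
For $s<1-1/m$, the sum is at most one and has mean at most $(1-s)^p$. Thus $\mathbb Ev_s^p\le p^p$.

Lemma 3.2, with $V_s=v_s$, gives martingale differences $\zeta_{n,i}$ whose normalized sums converge in distribution to $\tilde\pi(1)-\bar e$. Each has the form $\rho(e_a-e_b)$, with $a$, $b$ and $\rho\geq0$ random and $\mathbb E\rho^{2p}\le p^p$.

Take $d$ independent copies $\zeta^1,\dots,\zeta^d$, independent of $U$. Let $F$ be the random multilinear map determined by
$$
F(e_{a_1},\dots,e_{a_d})=f\Big(U+\frac{a_1+\dots+a_d}m\Big),
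$$
and set $X_{n,\mathbf i}=F(\zeta^1_{n,i_1},\dots,\zeta^d_{n,i_d})$. These are orthomartingale differences for the commuting filtration generated by $U$ and the pasts of the $d$ sequences.

Each $X_{n,\mathbf i}$ is a product $\rho_1\cdots\rho_d$ times a signed sum of $2^d$ values of $f$. Given the $\zeta^j$, each of these values has law $\nu$. Let $\Xi$ be independent of $Z$, with $\mathbb P\{\Xi>x\}=\min\{1,p^{pd}x^{-2p}\}$. Markov's inequality gives
$$
\mathbb P\{\|X_{n,\mathbf i}\|>x\}\le\min\big\{1,\;2^d\,\mathbb P\{2^d\,\Xi\|Z\|>x\}\big\}.
$$
The right-hand side is the tail of a variable in $\mathbb L^p$, and does not depend on $m$, $n$ or $\mathbf i$.

Put $\bar f_m=m^{-1}\sum_{a=1}^mf(U+a/m)$. On probability vectors, $F$ equals $\bar f_m$ as soon as one argument is $\bar e$. Therefore $n^{-d/2}\sum_{\mathbf i}X_{n,\mathbf i}$ converges in distribution to
$$
F\big(\tilde\pi^1(1)-\bar e,\dots,\tilde\pi^d(1)-\bar e\big)=F\big(\tilde\pi^1(1),\dots,\tilde\pi^d(1)\big)-\bar f_m,
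$$
where the $\tilde\pi^j$ are independent copies of $\tilde\pi$, independent of $U$.

Since $f$ is centered, approximating it in $\mathbb L^1$ by continuous functions shows that $\mathbb E\|\bar f_m\|\to0$. Draw $A^j$ from $\tilde\pi^j(1)$. By (3.3), a second draw differs from $A^j$ with probability at most $m^{-p}$. Hence
$$
\mathbb E\big\|F\big(\tilde\pi^1(1),\dots,\tilde\pi^d(1)\big)-F(e_{A^1},\dots,e_{A^d})\big\|\le2dm^{-p}\,\mathbb E\|Z\|.
$$
The variable $F(e_{A^1},\dots,e_{A^d})$ has law $\nu$. We conclude by Lemma 3.3, letting $m\to\infty$. ∎

### 3.4. Proof of Theorem 1.8

Item 1 was proved in Subsection 3.1. The law in item 2 is uniformly perfect in probability, since flipping $\varepsilon_j$ moves the sum by $2\cdot4^{-j}$.

Suppose that $Z=S_{\mathbf n}/\sqrt{|\mathbf n|}$ converges to this law along a sequence with $\min_jn_j\to\infty$. All limits below are taken along this sequence. We shall show that a bounded number of digits of $Z$ must have arbitrarily many orthogonal components of a fixed size.

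Put $\sigma^2=\mathbb EX_{\mathbf 1}^2>0$. Let $\hat Z=\sum_{j\geq1}4^{-j}\zeta_j$, with $\zeta_j\in\{-1,1\}$, be the smallest of the points nearest to $Z$ in the support of the limit. By Lemma 3.1, $\|Z-\hat Z\|_2\to0$.

For $k,l\ge0$, define
$$
\mathcal A_k=\mathcal F_{\mathbf n-\lceil16^{-k}n_1\rceil\mathbf e_1},\qquad\mathcal B_l=\mathcal F_{\mathbf n-\lceil16^{-l}n_2\rceil\mathbf e_2},\qquad Q_{k,l}=(I-\mathbb E_{\mathcal A_k})(I-\mathbb E_{\mathcal B_l}).
$$
By commutation, $Q_{k,l}$ is an orthogonal projection. Moreover $Q_{k,l}Z=S_R/\sqrt{|\mathbf n|}$ for a rectangle $R$ with $|R|/|\mathbf n|\to16^{-k-l}$.

*Step 1: a coupling of four copies.* The construction is of the same kind as the cubic self-joinings of [HK05]. Fix $k$ and $l$. By commutation, $\mathcal A_k$ and $\mathcal B_l$ are conditionally independent given the $\sigma$-algebra $\mathcal C$ attached to the minimum of their indices.

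Let $Y=(Z,\zeta_1,\zeta_2,\dots)$, and write coordinatewise
$$
Y=\alpha+\beta+Q_{k,l}Y,\qquad\alpha=\mathbb E_{\mathcal A_k}Y,\quad\beta=\mathbb E_{\mathcal B_l}Y-\mathbb E_{\mathcal C}Y.
$$
Given $\mathcal C$, draw two copies $\alpha_0,\alpha_1$ of $\alpha$ and two copies $\beta_0,\beta_1$ of $\beta$, all independently. Then, independently for $u,v\in\{0,1\}$, draw $Y_{uv}$ from the law of $Y$ given $\mathcal C$, $\alpha=\alpha_u$ and $\beta=\beta_v$. Each $Y_{uv}$ has the law of $Y$.

Put $\square Y=\sum_{u,v}(-1)^{u+v}Y_{uv}$. The $\alpha_u$ and $\beta_v$ cancel, so $\square Y$ is the alternating sum of the four remainders $Y_{uv}-\alpha_u-\beta_v$. Each remainder has the law of $Q_{k,l}Y$. Any two of them are independent and centered given $\mathcal C$ and the $\alpha_u$ or $\beta_v$ they share, if any. Consequently,
$$
\|\square Z\|_2=2\|Q_{k,l}Z\|_2,\qquad\|\square\zeta_j\|_2=2\|Q_{k,l}\zeta_j\|_2. \tag{3.8}
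$$

*Step 2: estimates for the digits.* We have $\square\zeta_j\in\{0,\pm2,\pm4\}$. Let $J$ be the first index with $\square\zeta_J\ne0$, and $J=\infty$ if there is none. Then $\square\hat Z=\sum_j4^{-j}\square\zeta_j$ satisfies
$$
\tfrac23\,4^{-J}\le|\square\hat Z|\le\tfrac{16}3\,4^{-J}. \tag{3.9}
$$
In particular, $|\square\zeta_j|\le6\cdot4^j|\square\hat Z|$. By (3.8), $\|\square\hat Z\|_2\to2\sigma4^{-k-l}$. So for fixed $k,l$ and large $\mathbf n$,
$$
\|Q_{k,l}\zeta_j\|_2\le12\,\sigma\,4^{j-k-l}\quad\text{for all }j. \tag{3.10}
$$

By Lemma 3.1 and (3.8), the variables $(\square Z)^2|\mathbf n|/|R|$ are uniformly integrable and have mean $4\sigma^2$. Apply (3.2) and use $\|\square Z-\square\hat Z\|_2\to0$. We get $a>0$, independent of $k$ and $l$, such that eventually
$$
\mathbb P\{a\le4^{k+l}|\square\hat Z|\le1/a\}\ge a.
$$
By (3.9), there is an integer $K$, also independent of $k$ and $l$, such that eventually $\mathbb P\{|J-k-l|\le K\}\ge a$. With (3.8), this gives
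$$
\sum_{j\geq1,\ |j-k-l|\le K}\|Q_{k,l}\zeta_j\|_2^2\ge a. \tag{3.11}
$$

*Step 3: orthogonality.* Choose an integer $L\geq1$ with $(2K+1)(12\sigma4^{K-L})^2\le a/4$. Fix $N>K$, and take $\mathbf n$ so large that (3.10) and (3.11) hold for all $k,l\le(N+1)L$.

The Euclidean vector $\zeta=(\zeta_j)_{|j-NL|\le K}$ satisfies $\|\zeta\|_2^2=2K+1$. For $k\in\{0,L,\dots,NL\}$ and $l=NL-k$, consider the orthogonal projection
$$
P_k=(\mathbb E_{\mathcal A_{k+L}}-\mathbb E_{\mathcal A_k})(\mathbb E_{\mathcal B_{l+L}}-\mathbb E_{\mathcal B_l})=Q_{k,l}-Q_{k+L,l}-Q_{k,l+L}+Q_{k+L,l+L}.
$$
By (3.10) and (3.11),
$$
\|P_k\zeta\|_2^2=\mathbb E\langle P_k\zeta,\zeta\rangle\ge a-\frac a4-\frac a4=\frac a2.
$$
These $N+1$ projections have mutually orthogonal ranges. Hence $(N+1)a/2\le2K+1$, which is false for large $N$. ∎

### 3.5. Proofs of the results of Section 2

*Proof of Proposition 2.1.* By Theorem 1.3, it suffices to decide in each case whether (1.3) holds.

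1. Let $g$ be the density of the absolutely continuous part, and put $g_r(x)=\frac12\min\{g(x),g(x+r)\}$. Since $g_r(x)+g_r(x-r)\le g(x)$, we can exchange the mass $g_r(x)\,dx$ with its translate by $r$ and leave the rest in place. Then $\mathbb P\{|Z-Z'|=r\}=2\int g_r$, which tends to $\int g>0$ as $r\to0$.

2. Let $F$ be finite, and let $r$ be smaller than its gaps. Every coupling satisfies $\mathbb P\{0<|Z-Z'|\le r\}\le2\nu(F^c)$, and $\nu(F^c)$ can be made arbitrarily small.

3. Flipping $\varepsilon_j$ with $j\in I$ moves the sum by $2^{1-j}$. This gives (1.3) for $\nu_I$ when $I$ has bounded gaps. It also gives (1.3) for the mixture, in which every $j$ is present with probability $1/2$.

   If the gaps are unbounded, then $I\cap(k,k+L]=\emptyset$ for arbitrarily large $k$ and $L$. In every coupling of $\nu_I$ with itself, $Z-Z'$ is then within $2^{1-k-L}$ of $2^{-k}\mathbb Z$. For $r=2^{-k-1}$ and $L\geq3$, the inequality $|Z-Z'|\le r$ forces $|Z-Z'|\le2^{2-L}r$. So (1.3) fails. ∎

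*Proof of Theorem 2.2.* Suppose that a partial limit $\nu$ and a finite set $F$ satisfy $\nu(F)\ge\mathbb P\{X_1=0\}+3\eta$, with $\eta>0$. Since the norms are identically distributed, there is $b>0$ such that for all $i$,
$$
\mathbb P(A)\ge\mathbb P\{X_1=0\}+\eta\quad\Longrightarrow\quad\mathbb E[\|X_i\|^2\mathbf 1_A]\ge b. \tag{3.12}
$$

Let $L$ be a large integer, $\lambda=1/L$ and $\rho=\lambda^L$. The open balls of radius $\rho$ around the points of $F$ are disjoint. Choose $n\ge\lambda^{-2L}$ so that $Z=S_n/\sqrt n$ belongs to their union with probability at least $\nu(F)-\eta$. For $0\le k\le L$ and $z\in F$, put
$$
m_k=n-\lceil\lambda^{2k}n\rceil,\qquad M_k=S_{m_k}/\sqrt n,\qquad q_k(z)=\mathbb P\{\|Z-z\|<\rho\mid\mathcal F_{m_k}\}.
$$
Each $(q_k(z))_k$ is a martingale, and $\sum_zq_k(z)\le1$. Hence some $k<L$ satisfies
$$
\sum_{z\in F}\mathbb E\big(q_{k+1}(z)-q_k(z)\big)^2\le1/L.
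$$

Let $Y$ be an $\mathcal F_{m_k}$-measurable maximizer of $q_k$ on $F$. Put $\delta=\eta/(2\operatorname{Card}F)$ and $A=\{q_k(Y)\ge2\delta\}$. Since
$$
\nu(F)-\eta\le\mathbb E\sum_zq_k(z)\le\mathbb P(A)+\eta,
$$
(3.12) applies to $A$.

On $A$, outside an event of probability at most $1/(L\delta^2)$, we have $q_{k+1}(Y)\ge\delta$. This implies
$$
\|M_{k+1}-Y\|\le\rho+\delta^{-1}\,\mathbb E\big[\|Z-M_{k+1}\|\mid\mathcal F_{m_{k+1}}\big].
$$
The right-hand side has mean $O(\lambda^{k+1})$. Hence $\lambda^{-k}\mathbf 1_A\|M_{k+1}-Y\|\to0$ in probability as $L\to\infty$.

Let $M'$ be a conditionally independent copy of $M_{k+1}$ given $\mathcal F_{m_k}$. Then $\lambda^{-2k}\mathbf 1_A\|M_{k+1}-M'\|^2\to0$ in probability, and also in mean by Lemma 3.1. But this mean equals
$$
\frac2{\lambda^{2k}n}\sum_{m_k<i\le m_{k+1}}\mathbb E[\|X_i\|^2\mathbf 1_A]\ge2b(1-2\lambda^2),
$$
a contradiction. ∎

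*Proof of Theorem 2.3.* Assume that $\underline{\mathscr D}(\nu)>0$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y=Z+rN$. Both $(Y-Z)/r$ and $(Y-Z')/r$ are standard normal, so $(Z-Z')/r$ is bounded in $\mathbb L^4$. Its second moment is $2r^{-2}\,\mathbb E[\operatorname{Var}(Z\mid Y)]$, which is bounded below for small $r$. Now (3.2) gives (1.3).

Conversely, take a pair as in (1.3), made exchangeable and independent of $N$. Given the unordered pair $\{Z,Z'\}$, the variable $Z$ is uniform on it. Revealing this pair can only decrease the mean conditional variance. Hence
$$
\mathbb E[\operatorname{Var}(Z\mid Z+rN)]\ge r^2\,\mathbb E\,\chi(|Z-Z'|/r),
$$
where $\chi(u)=\mathbb E[\operatorname{Var}(u\varepsilon_1/2\mid u\varepsilon_1/2+N)]$. The function $\chi$ is continuous and positive on $(0,\infty)$, so $\underline{\mathscr D}(\nu)\ge c\min_{[c,1]}\chi>0$. We conclude by Theorem 1.3. ∎
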